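# Optimal Model Averaging of Varying Coefficient Models Without a Finite Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mallows averaging of $S_n$ kernel-smoothed varying coefficient models with the feasible criterion of Li, Li, Racine & Zhang (2018), whose optimality theorems need at least four error moments. We require only that the errors be independent and integrable with mean zero. The weights are asymptotically optimal whenever the leverages vanish and the oracle sum of squared errors dominates an explicit remainder, in which a truncated variance $v_n$ replaces the variance. Here $v_n=O(n^{2/\alpha-1})$ under bounded moments of order $\alpha\in(1,2]$, and $v_n=o(n)$ under uniform integrability. For regular designs with boundedly many regressors per model and local sample sizes of order at least $\sqrt n$, the remainder is $O(S_nv_n)$. For this criterion, the order $S_nv_n$ in the general theorem cannot be lowered under symmetric Pareto errors of any index in $(1,2)$, and at index one optimality can fail with two candidates.

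*Key words and phrases.* Kernel smoothing, heavy tails, Mallows criterion, asymptotic optimality.

## 1. Introduction

An analyst who has fitted several regression models may keep one of them or combine them all. Either choice is usually defended by *asymptotic optimality*: the loss of the procedure, divided by the smallest loss available in hindsight, tends to one. Li (1987) and Andrews (1991) prove this for model selection. For least-squares averaging, see Hansen (2007), Wan, Zhang & Zou (2010), Hansen & Racine (2012), Liu & Okui (2013) and Zhao, Zhang & Gao (2016). Li, Li, Racine & Zhang (2018), henceforth LLRZ, carry the theory over to varying coefficient models. They assume at least four error moments, and they require every candidate, however poor, to have total risk of smaller order than the square of the best total risk $\xi_n$. Zhu, Wan, Zhang & Zou (2019) and Zhuang, Lv & Li (2026) treat related models under conditions of the same kind.

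Later work has weakened the second requirement. For $S_n$ least-squares candidates and four moments, Zhang (2021) needs only $S_n^2=o(\xi_n)$, and Peng (2025) gives finite-sample versions. Building on Bellec (2018), Peng (2026) finds the minimax rate for averaging affine estimators with bounded operator norms. His excess loss is $O(S_n)$ on the same scale, for identically distributed sub-Gaussian errors of known variance.

All of these results need a finite variance, which is doubtful for data such as incomes or insurance claims. The usual response to heavy tails is to change the criterion or the estimator, as in Leung (2005) and Tajdini, Lee, Scarlett & Jamieson (2026). Yet asymptotic optimality concerns the realized loss, which is finite even when the risk is not. One can therefore ask whether the unmodified criterion still finds the best average.

We show that it does, for independent integrable errors with mean zero, provided that the leverages vanish and the oracle loss dominates an explicit remainder. No symmetry, common distribution or knowledge of the tails is needed. To our knowledge this is the first optimality theorem for Mallows averaging that allows an infinite variance. For regular designs with boundedly many regressors per model and local sample sizes of order at least $\sqrt n$, the remainder is at most a multiple of $S_n$ times a truncated variance. On those designs, bounded variances and a mild nondegeneracy condition thus give the threshold $S_n=o(\xi_n)$ of the sub-Gaussian theory, under unknown heteroskedasticity. A second form of the remainder is logarithmic in $S_n$.

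The proof rests on a cancellation. The residual-based penalty removes the leading term in the squared errors, which a penalty based on the true variances would leave in place. What remains can be bounded uniformly over the weights using variances alone, and such a bound survives truncation. We borrow decoupling by random splitting (de la Peña & Giné 1999), projection of the noise on the span of the candidates (as in Tsybakov 2003), and the truncation scale of Klass (1980).

Section 2 gives the estimator and the optimality results. Section 3 works out two illustrations, Section 4 shows which conditions cannot be relaxed, and Section 5 concludes. Proofs are in Appendix A.

## 2. Model Averaging Estimation

2.1. **Model and estimators.** The observations are independent and satisfy

$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\sum_{j=1}^\infty X_{ij}\beta_j(Z_i),\qquad E|\epsilon_i|<\infty,\qquad E\epsilon_i=0, \tag{1}$$

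for $i=1,\dots,n$. All probabilities and expectations are conditional on the covariates. When our conditions hold for almost every covariate sequence, optimality also holds unconditionally, by dominated convergence.

Candidate $s\in\{1,\dots,S_n\}$ uses a subvector $X_{i,s}$ of $p_s$ regressors, and $\bar p=\max_sp_s$. It also uses kernel weights $K_{s,ij}\ge0$, computed from some of the continuous or categorical components of $Z_i$ and $Z_j$. Its local constant fit is $P_sY$, where

$$P_{s,ij}=K_{s,ij}X_{i,s}'A_{s,i}^{-1}X_{j,s},\qquad A_{s,i}=\sum_{j=1}^nK_{s,ij}X_{j,s}X_{j,s}', \tag{2}$$

and each $A_{s,i}$ is assumed invertible. A model fitted with several bandwidths counts as several candidates. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^{S_n}:\sum_sw_s=1\}$, put $P(w)=\sum_sw_sP_s$ and $\widehat\mu(w)=P(w)Y$. The vertices of $\mathcal W$ are $w_s^o$, and the coordinate vectors of $\mathbb R^n$ are $e_j$.

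2.2. **Weight Choice Criterion and Asymptotic Optimality.** The loss is $L_n(w)=n^{-1}\|\widehat\mu(w)-\mu\|^2$, and we write $\ell_n^*=\inf_{w\in\mathcal W}nL_n(w)$. The feasible criterion of LLRZ estimates each variance by the squared residual of the averaged fit, as in Zhao et al. (2016). It equals

$$\widehat C_n(w)=n^{-1}\sum_{i=1}^n\{1+2P_{ii}(w)\}\{Y_i-\widehat\mu_i(w)\}^2. \tag{3}$$

Let $\widetilde w$ minimize (3) over $\mathcal W$. It is asymptotically optimal if

$$\frac{L_n(\widetilde w)}{\inf_{w\in\mathcal W}L_n(w)}\xrightarrow{p}1. \tag{4}$$

When the variances $\sigma_i^2$ are finite, let $\Omega=\operatorname{diag}(\sigma_i^2)$, $R_n(w)=EL_n(w)$ and $\xi_n=\inf_wnR_n(w)$. Theorems 2.1 and 2.2 of LLRZ, for known and estimated $\Omega$ respectively, assume that the absolute row and column sums of the $P_s$ are $O(\bar p^2)$ and that, for some integer $N\ge1$,

$$\max_iE\epsilon_i^{4N}=O(1),\qquad S_n\bar p^{4N}\xi_n^{-2N}\sum_{s}[nR_n(w_s^o)]^N\to0. \tag{5}$$

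In model (1) the matrix $\Omega$ need not exist. In its place, let $v_n>0$ be any number such that

$$\max_iE\min\{\epsilon_i^2,\ \sqrt{nv_n}\,|\epsilon_i|\}\le v_n. \tag{6}$$

Such a number always exists, and the procedure does not use it. Three cases are of interest.

- If the variances are finite, any $v_n\ge\max_i\sigma_i^2$ will do.
- If $E|\epsilon_i|^\alpha\le\nu^\alpha$ with $1<\alpha\le2$, we may take $v_n=\nu^2n^{2/\alpha-1}$, because $\min(x^2,a|x|)\le a^{2-\alpha}|x|^\alpha$. For $1<\alpha<2$, integrating a tail bound $\Pr(|\epsilon_i|>t)\le Ct^{-\alpha}$ gives the same order.
- If the errors are uniformly integrable, we may take $v_n=o(n)$, because $\min(x^2,a|x|)\le t^2+a|x|1\{|x|>t\}$ for every $t$.

The candidates enter through the following nonrandom quantities:

$$\bar\rho=\max_{s,i}P_{s,ii},\qquad \tau_n=\sum_i\max_sP_{s,ii}^2,\qquad \kappa_n=1+\sup_{\|f\|=1}\Big\{\sum_j\max_s(P_s'f)_j^2\Big\}^{1/2},$$

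$$B_n=\Big\{\sum_i\max_s(P_s\mu-\mu)_i^2\Big\}^{1/2},\qquad V_n=1+\Big\{\sum_{i,j}\max_sP_{s,ij}^2\Big\}^{1/2},\qquad\lambda_n=\log(eS_n).$$

The first two measure leverage, and $B_n$ and $V_n$ are envelopes for bias and variability. With $\|\cdot\|$ the operator norm, $\kappa_n\le1+\sqrt{S_n}\max_s\|P_s\|$ always. Section 2.3 shows that $\kappa_n=O(\bar p)$ for regular designs, whatever the value of $S_n$. Define

$$\Delta_n=\tau_nv_n+\min\Big\{\kappa_nS_nv_n,\ \ B_n\sqrt{\lambda_nv_n}+V_n\lambda_nv_n\Big\}. \tag{7}$$

Our conditions for optimality are

$$\bar\rho\to0\qquad\text{and}\qquad\Delta_n/\ell_n^*\xrightarrow{p}0. \tag{8}$$

**Theorem 2.1.** *Assume (1) and (6). For every $n$ and $\gamma\in(0,1)$ there is a random variable $c_n$, free of $w$, such that with probability at least $1-\gamma$,*

$$\big|n\widehat C_n(w)-c_n-nL_n(w)\big|\le4\bar\rho\,nL_n(w)+C\gamma^{-2}\Big\{\sqrt{\Delta_n\,nL_n(w)}+\Delta_n\Big\}\quad\text{for all }w\in\mathcal W, \tag{9}$$

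*where $C$ is an absolute constant. Under (8), therefore, (4) holds. It still holds if both minimizations are restricted to a nonempty closed subset of $\mathcal W$ chosen from the data.*

The last sentence covers bandwidths chosen from a grid by cross-validation or any other rule. One lists all pairs of a model and a bandwidth as candidates, and restricts the weights to the chosen pairs. The proof uses only that the $P_s$ are nonrandom with diagonal entries in $[0,1]$, so it applies to other linear smoothers too.

The leverage requirements are weaker than the customary ones. Let $\bar k=\max_s\operatorname{trace}(P_s)$. If $P_{s,ii}\le c\bar k/n$ and, as in Wan et al. (2010), $\bar k^2=O(n)$, then $\bar\rho\to0$ and $\tau_n=O(1)$.

LLRZ state the latter condition with $\bar p$ in place of $\bar k$, and ask only informally that local sample sizes diverge. For kernel smoothers a formal restriction is needed. Take standard normal errors, the candidates $I$ and $n^{-1}\mathbf 1\mathbf 1'$, and a centered $\mu$ with $\|\mu\|^2=n^{3/4}$. All the displayed conditions of their Theorem 2.2 then hold. But (3) vanishes at the interpolant, whose loss is about $n^{1/4}$ times that of the sample mean.

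Condition (8) involves the oracle loss. To check it, we compare the loss with the usual risk formula after replacing each variance by the squared error itself:

$$G_n(w)=\|P(w)\mu-\mu\|^2+\sum_{j=1}^n\epsilon_j^2\|P(w)e_j\|^2 .$$

**Theorem 2.2.** *Assume (1) and (6), and let $\Gamma_n=v_n\min\{\kappa_n^2S_n,\ V_n^2\lambda_n\}$. Then*

$$\sup_{w\in\mathcal W}\Big|\sqrt{nL_n(w)}-\sqrt{G_n(w)}\Big|=O_p\big(\sqrt{\Gamma_n}\big).$$

*In particular, (8) holds if*

$$\bar\rho\to0\qquad\text{and}\qquad(\Delta_n+\Gamma_n)\big/\inf_{w\in\mathcal W}G_n(w)\xrightarrow{p}0. \tag{10}$$

When the variances are finite, this yields a condition on $\xi_n$ itself.

**Corollary 2.1.** *Assume (1), $\max_i\sigma_i^2=O(1)$, and $E\min(\epsilon_i^2,\sigma_i^2)\ge c_0\sigma_i^2$ for all $i$ and some $c_0>0$. If $\bar\rho\to0$ and $(\kappa_n^2S_n+\tau_n)/\xi_n\to0$, then (8) and (4) hold.*

A suitable $c_0$ exists if, for example, the $\epsilon_i/\sigma_i$ have a common fixed distribution. Unlike (5), the corollary places no limit on the risk of individual candidates. Its requirement $\kappa_n^2S_n=o(\xi_n)$ follows from the conditions of LLRZ with $N=1$, since those give $\kappa_n^2=O(S_n\bar p^4)$ and $S_n^2\bar p^4=o(\xi_n)$.

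LLRZ also consider taking the residuals from one fixed candidate $s^*$, which reduces the weight choice to a quadratic program:

$$\widehat C_n^*(w)=n^{-1}\|Y-\widehat\mu(w)\|^2+2n^{-1}\sum_iP_{ii}(w)(Y-P_{s^*}Y)_i^2 .$$

**Corollary 2.2.** *Assume (1), (6), (8) and $\bar\rho\,nL_n(w^o_{s^*})/\ell_n^*\xrightarrow{p}0$. Then (4) holds with $\widetilde w$ replaced by a minimizer of $\widehat C_n^*$ over $\mathcal W$.*

2.3. **Regular designs.** Suppose that $Z_i$ has a fixed number $q$ of continuous components $Z_{ik}\in[0,1]$, along with any categorical ones. Candidate $s$ has bandwidths $h_{s,k}\in(0,1]$, with $h_{s,k}=1$ for an omitted component. Put $\underline h_k=\min_sh_{s,k}$, and define the local sample sizes $m_s=n\prod_kh_{s,k}$ and $\underline m=n\prod_k\underline h_k$. We call the design *regular* if there are constants $c,C>0$ such that, for all $n,s,i,j$,

$$|X_{ij}|\le C,\qquad K_{s,ij}\le C\,1\{|Z_{ik}-Z_{jk}|\le h_{s,k}\text{ for all }k\le q\}, \tag{11}$$

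$$A_{s,i}\succeq c\,m_sI, \tag{12}$$

$$\text{each axis-parallel box with sides }\underline h_1,\dots,\underline h_q\text{ contains at most }C\underline m\text{ design points}. \tag{13}$$

Conditions (12) and (13) are the sample versions of a nonsingular local design and a bounded density.

**Proposition 2.1.** *For a regular design,*

$$\kappa_n=O(\bar p),\qquad\bar\rho=O(\bar p/\underline m),\qquad\tau_n=O(n\bar p^2/\underline m^2),\qquad V_n^2=O(n\bar p^2/\underline m).$$

*Moreover $\max_{s,i}\sum_j|P_{s,ij}|=O(\sqrt{\bar p})$, so that $B_n^2=O(n\bar p)$ if $\max_i|\mu_i|=O(1)$.*

Thus $\Delta_n+\Gamma_n=O(S_nv_n)$ when $\bar p$ is bounded and $\underline m\ge c\sqrt n$.

The order $\sqrt{\bar p}$ of the row sums is exact, so the $O(1)$ bound conjectured by LLRZ can fail when $\bar p\to\infty$. If all $2^p$ sign vectors occur once as regressors at each value of $Z$, each absolute row sum is the mean absolute value of a sum of $p$ random signs.

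## 3. Illustrations

3.1. **Misspecified candidates.** In the infinite-order model (1) it may happen that no average approaches the truth, in the sense that

$$\liminf_{n\to\infty}\ \inf_{w\in\mathcal W}n^{-1}\|P(w)\mu-\mu\|^2>0. \tag{14}$$

**Corollary 3.1.** *Assume (1), (6), (14), a regular design and $\bar p/\underline m\to0$. Then (4) holds if either*

*(i) $v_n\bar p^2(S_n/n+\underline m^{-2})\to0$, or*

*(ii) $v_n\bar p^2\lambda_n/\underline m\to0$ and $\max_i|\mu_i|=O(1)$.*

If $S_n$ and $\bar p$ are bounded and $\underline m\ge c\sqrt n$, case (i) needs only uniformly integrable errors. Case (ii) allows all subsets of $\bar p$ regressors when $v_n\bar p^3=o(\underline m)$. The number of candidates can then exceed every power of $n$ although the variance is infinite. With bounded $\mu_i$ and $\xi_n=O(n)$, condition (5) allows only polynomially many.

3.2. **Balancing bias and noise.** The next example does not assume (14). Let $n=rT$ with $r$ fixed. At each site $z_t=t/T$, $t=1,\dots,T$, there are $r$ observations with the same fixed regressor matrix, of full column rank and including an intercept. Each candidate uses some of the regressors, always with the intercept, and the uniform kernel with a bandwidth in $[n^{-1/2},1]$. The average of $\mu_i$ at site $t$ is $g(z_t)$, where $g$ is fixed and has a continuous positive derivative on $[0,1]$.

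**Proposition 3.1.** *In this design, let the errors be i.i.d. with mean zero. Suppose that $t^\alpha\Pr(|\epsilon_i|>t)$ has a finite positive limit as $t\to\infty$ for some $\alpha\in(1,2)$, or that the variance is finite and positive, in which case set $\alpha=2$. If $S_n=o(n^{(\alpha-1)/(2\alpha)})$, then (4) holds.*

A dyadic grid of bandwidths gives $S_n=O(\log n)$, so one procedure is optimal for every tail index above one. Condition (5) can exclude this example even with normal errors. It forces $\max_snR_n(w_s^o)=o(\xi_n^2)$. The bandwidth $h=1$ has total risk of order $n$, while a correct model with Lipschitz coefficients and $h\asymp n^{-1/3}$ makes $\xi_n=O(n^{1/3})$.

## 4. Sharpness of the Conditions

The following examples are built from estimators of the form (2).

**Proposition 4.1.** *(a) Let the errors be i.i.d. and symmetric with $\Pr(|\epsilon_i|>t)=t^{-\alpha}$ for $t\ge1$, where $1\le\alpha<2$. Fix $K_0>0$, and let $n=S_nr$ with $S_n\ge2$ and even $r\to\infty$. There are a mean $\mu$ and $S_n$ candidates with $\kappa_n=2$, $\bar\rho=1/r$, $\tau_n\le S_n$ and $\ell_n^*\ge K_0S_nn^{2/\alpha-1}$, for which*

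$$\liminf_{n\to\infty}\ \Pr\Big\{\frac{L_n(\widetilde w)}{\inf_wL_n(w)}\ge1+\frac1{6(K_0+1)}\Big\}>0 .$$

*If $\alpha=1$ and $S_n=2$, the $\mu_i$ are bounded, the design is regular with $\underline m=n$, and (14) holds.*

*(b) Let the errors be independent random signs, and take $v_n=1$. Along a sequence of sample sizes there are means and candidates, using a growing number of categorical variables, such that $\bar\rho\to0$, $\kappa_n^2S_n=o(\tau_n)$ and $\ell_n^*/\tau_n\xrightarrow{p}1$, but the ratio in (4) is at least $5/3-o_p(1)$.*

For $1<\alpha<2$, part (a) shows that optimality can fail although $\ell_n^*$ exceeds any prescribed multiple of $\Delta_n$. This happens at every growth rate $S_n=o(n)$, so neither factor in $S_nv_n$ can be reduced. For $\alpha=1$ the errors have all moments of order below one, and part (a) shows that integrability cannot be dropped from the first consequence of Corollary 3.1. Part (b) shows that the leverage term cannot be deleted from (7).

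## 5. Concluding Remarks

The feasible Mallows criterion does not need an error variance. Under (8), it finds the best average of the given fits for any independent integrable errors with mean zero.

Three limits should be kept in mind. First, optimality is relative to the candidates, and a robust nonlinear estimator may beat all of their averages. Second, Section 4 concerns criterion (3) rather than all weighting rules, and it does not show that the dependence on $\kappa_n$ or the logarithmic branch of (7) is best possible. Third, for sub-Gaussian errors of known variance, the bounds of Peng (2026) remain stronger than (9), since they have leading constant one and exponential tails.

## Appendix A. Proofs

We drop the subscript $n$, and $C$ and $c$ denote positive constants that may change from line to line. We use two published results.

*Nemirovski's inequality* (Dümbgen, van de Geer, Veraar & Wellner 2010). If $\zeta_1,\dots,\zeta_n$ are independent with mean zero and variances at most $v$, and the $a_{sj}$ are fixed, then for an absolute constant $C$,

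$$E\max_{s\le S}\Big(\sum_ja_{sj}\zeta_j\Big)^2\le C\lambda v\sum_j\max_sa_{sj}^2 . \tag{A.1}$$

*The strong maximal theorem* (Jessen, Marcinkiewicz & Zygmund 1935). Let $\mathcal MF(z)$ be the supremum of the averages of $|F|$ over axis-parallel boxes in $\mathbb R^q$ containing $z$. Then $\int(\mathcal MF)^2\le C_q\int F^2$.

*Proof of Proposition 2.1.* By (11) and (12),

$$|P_{s,ij}|\le C\bar p\,m_s^{-1}\,1\{|Z_{ik}-Z_{jk}|\le h_{s,k}\text{ for all }k\}. \tag{A.2}$$

This gives the bounds on $\bar\rho$ and $\tau$.

Tile $\mathbb R^q$ by cells with sides $\underline h_k$, each of volume $\underline m/n$. The window in (A.2) meets at most $4^qm_s/\underline m$ cells, so by (13) it contains $O(m_s)$ points. The Cauchy–Schwarz inequality gives

$$\Big(\sum_j|P_{s,ij}|\Big)^2\le\Big(\sum_jK_{s,ij}\Big)X_{i,s}'A_{s,i}^{-1}X_{i,s}=O(\bar p).$$

If the cell of $Z_j$ is displaced by $l\in\mathbb Z^q$ from that of $Z_i$, then $P_{s,ij}\ne0$ forces $m_s\ge\underline m\prod_k\max(1,|l_k|-1)$. Hence

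$$\sum_j\max_sP_{s,ij}^2\le C\frac{\bar p^2}{\underline m}\sum_{l\in\mathbb Z^q}\prod_k\max(1,|l_k|-1)^{-2}=O(\bar p^2/\underline m),$$

and summing over $i$ bounds $V$.

Finally, let $\|f\|=1$, and let $F$ equal $\underline m^{-1}\sum_{Z_i\in Q}|f_i|$ on each cell $Q$. By (13), $\int F^2\le C/n$. Take any $z$ in the cell of $Z_j$. The box centered at $z$ with half-sides $3h_{s,k}$ has volume $6^qm_s/n$, and it contains every cell that meets the window of $Z_j$. So (A.2) gives $\max_s|(P_s'f)_j|\le C\bar p\,\mathcal MF(z)$. Square this, average over $z$ in the cell, and sum over $j$ using (13):

$$\sum_j\max_s(P_s'f)_j^2\le C\bar p^2n\int(\mathcal MF)^2\le C\bar p^2. \qquad\square$$

For the remaining proofs, let $H(w)$ be the diagonal part of $P(w)$. Suppressing $w$, write

$$b=P\mu-\mu,\qquad u=b+P\epsilon,\qquad u^\circ=u-H\epsilon,\qquad\ell=\|u\|^2,\qquad D=\sum_j\epsilon_j^2\|Pe_j\|^2 .$$

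Then $\ell=nL_n$ and $G=\|b\|^2+D$. A subscript $s$ denotes evaluation at $w_s^o$. Expanding $n\widehat C_n=(\epsilon-u)'(I+2H)(\epsilon-u)$, the terms in $\epsilon'H\epsilon$ cancel and leave

$$n\widehat C_n-\|\epsilon\|^2-\ell=-2\epsilon'u^\circ-4\epsilon'Hu+2u'Hu. \tag{A.3}$$

**Lemma A.1.** *Let $\zeta$ have independent entries with mean zero and variances at most $v$. Let $M_1,\dots,M_S$ be fixed positive semidefinite matrices of rank at most $k$ and norm at most $a$. Then*

$$E\max_s\zeta'M_s\zeta\le E\max_s\sum_j\zeta_j^2M_{s,jj}+va\sqrt{2Sk}.$$

*Proof.* The products $\zeta_i\zeta_j$, $i<j$, are orthogonal in $L^2$. So the off-diagonal part of $\zeta'M_s\zeta$ has second moment at most $2v^2\|M_s\|_F^2\le2v^2ka^2$. Bound the largest of these $S$ parts by the square root of the sum of their squares. $\square$

**Lemma A.2.** *Assume (1) and $\max_iE\epsilon_i^2\le v$. There are nonnegative random variables $U_1,\dots,U_4$ such that, for all $w\in\mathcal W$,*

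$$|\epsilon'u^\circ|\le\min\{U_1(\sqrt\ell+U_2),\ U_3\},\qquad|\sqrt\ell-\sqrt G|\le\min\{U_2,U_4\},$$

*and, for an absolute constant $C$,*

$$EU_1^2\le CSv,\qquad EU_2^2\le C\kappa^2Sv,\qquad EU_3\le C(B\sqrt{\lambda v}+V\lambda v),\qquad EU_4^2\le CV^2\lambda v .$$

*Proof.* Let $\delta_1,\dots,\delta_n$ be independent fair Bernoulli variables, independent of $\epsilon$, and let $E_\delta$ average over them. Put $\epsilon^{(1)}=(\delta_j\epsilon_j)_j$ and $\epsilon^{(0)}=\epsilon-\epsilon^{(1)}$. Since $4E(1-\delta_i)\delta_j=1\{i\ne j\}$,

$$\epsilon'u^\circ=2E_\delta\langle\epsilon^{(0)},\,b+2P\epsilon^{(1)}\rangle,\qquad \ell-G=4E_\delta\langle P\epsilon^{(0)},\,b+P\epsilon^{(1)}\rangle. \tag{A.4}$$

Separating mean and variance under $E_\delta$ gives

$$E_\delta\|b+2P\epsilon^{(1)}\|^2=\ell+D\le\ell+G,\qquad E_\delta\|b+P\epsilon^{(1)}\|^2=\tfrac14\|u+b\|^2+\tfrac14D\le\ell+G. \tag{A.5}$$

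Let $\Pi$ be the orthogonal projection on the span of $b_s$ and $P_s\epsilon^{(1)}$, $s\le S$. Its rank is at most $2S$, and for every $w$ its range contains both vectors in (A.5). Define

$$U_1^2=8E_\delta\|\Pi\epsilon^{(0)}\|^2,\qquad U_2^2=16E_\delta\max_s\|\Pi P_s\epsilon^{(0)}\|^2 .$$

Insert $\Pi$ in (A.4), and apply the Cauchy–Schwarz inequality, (A.5) and convexity in $w$. This gives

$$|\ell-G|\le U_2\sqrt{\ell+G},\qquad|\epsilon'u^\circ|\le U_1\sqrt{(\ell+G)/2}.$$

The first inequality implies $|\sqrt\ell-\sqrt G|\le U_2$. The second then implies $|\epsilon'u^\circ|\le U_1(\sqrt\ell+U_2)$.

Now condition on $(\delta,\epsilon^{(1)})$. Then $\Pi$ is fixed, and $\epsilon^{(0)}$ has independent entries with mean zero and variances at most $v$. Hence $EU_1^2\le16Sv$. The matrices $M_s=P_s'\Pi P_s$ have rank at most $2S$ and norm at most $\kappa^2$. If $(f_k)$ is an orthonormal basis of the range of $\Pi$, then

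$$\sum_j\max_sM_{s,jj}\le\sum_k\sum_j\max_s(P_s'f_k)_j^2\le2S\kappa^2 .$$

Lemma A.1 therefore gives $EU_2^2\le64\kappa^2Sv$.

For the other two bounds, apply (A.1) to each row:

$$E\sum_i\max_s(P_s\zeta)_i^2\le CV^2\lambda v\qquad\text{for }\zeta=\epsilon\text{ and }\zeta=\epsilon^{(1)}. \tag{A.6}$$

Since $u^\circ(w)=\sum_sw_su_s^\circ$, we may take $U_3=\max_s|\epsilon'u_s^\circ|$. By (A.4), by (A.1) given $(\delta,\epsilon^{(1)})$, and by (A.6),

$$(EU_3)^2\le C\lambda v\,E\sum_i\max_s(b_s+2P_s\epsilon^{(1)})_i^2\le C\lambda v(B^2+V^2\lambda v).$$

Finally, $|\sqrt\ell-\|b\||\le\|P\epsilon\|$ and $|\sqrt G-\|b\||\le\sqrt D$. So we may take

$$U_4=\max_s\|P_s\epsilon\|+\Big(\sum_j\epsilon_j^2\max_s\|P_se_j\|^2\Big)^{1/2}.$$

The first term is controlled by (A.6), and the second has mean square at most $vV^2$. $\square$

*Proof of Theorem 2.1.* Put $a=\sqrt{nv}$ and $M=2/\gamma$, and define

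$$d_i=E[\epsilon_i1\{|\epsilon_i|\le Ma\}],\qquad\eta_i=\epsilon_i1\{|\epsilon_i|\le Ma\}-d_i .$$

The function $\min(x^2,a|x|)$ equals $a|x|$ for $|x|>Ma$, and it is at least $x^2/M$ otherwise. So (6) and $E\epsilon_i=0$ give

$$\Pr(|\epsilon_i|>Ma)\le\frac1{Mn},\qquad E\eta_i^2\le Mv,\qquad|d_i|\le\frac va,\qquad\|d\|^2\le v .$$

Consider the auxiliary model with mean $\mu+d$ and errors $\eta$, and mark its quantities with a dagger. The event $\mathcal E=\{\max_i|\epsilon_i|\le Ma\}$ has probability at least $1-\gamma/2$. On $\mathcal E$ the two models have the same response, hence the same criterion, and

$$|\sqrt{\ell^\dagger}-\sqrt\ell|\le\|d\|\le\sqrt v\le\sqrt\Delta. \tag{A.7}$$

Also $B^\dagger\le B+V\sqrt v$, by the Cauchy–Schwarz inequality in each row.

Let $U_0^2=\sum_i\eta_i^2\max_sP_{s,ii}^2$, so that $\|H\eta\|\le U_0$ for all $w$ and $EU_0^2\le M\tau v$. On $\mathcal E$, identity (A.3) for the auxiliary model gives

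$$\big|n\widehat C_n-\|\eta\|^2-\ell^\dagger\big|\le2|\eta'u^{\circ\dagger}|+4U_0\sqrt{\ell^\dagger}+2\bar\rho\,\ell^\dagger .$$

Apply Lemma A.2 to the auxiliary model, with variance bound $Mv$. If the first branch attains the minimum in (7), then $U_0^2$, $U_1^2$ and $U_1U_2$ have means at most $CM\Delta$. Otherwise $U_0^2$ and $U_3$ do. By Markov's inequality, with probability at least $1-\gamma/2$ the right side above is, for all $w$, at most

$$2\bar\rho\,\ell^\dagger+C\gamma^{-2}\big(\sqrt{\Delta\ell^\dagger}+\Delta\big).$$

By (A.7), $\ell^\dagger\le2\ell+2\Delta$ and $|\ell^\dagger-\ell|\le2\sqrt{\Delta\ell}+\Delta$. Since $\bar\rho\le1$, we obtain (9) with $c_n=\|\eta\|^2$.

The right side of (9) is at most $\varepsilon\ell(w)$, where $\varepsilon=4\bar\rho+C\gamma^{-2}(\sqrt{\Delta/\ell^*}+\Delta/\ell^*)$. So when (9) holds, a minimizer $\widetilde w$ of $\widehat C_n$ over any subset of $\mathcal W$ satisfies $(1-\varepsilon)\ell(\widetilde w)\le(1+\varepsilon)\ell(w)$ for every $w$ in that subset. Under (8), $\varepsilon\xrightarrow{p}0$ for each fixed $\gamma$, and $\gamma$ is arbitrary. $\square$

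*Proof of Theorem 2.2.* Fix $\gamma$ and use the same auxiliary model. Lemma A.2 gives $\sup_w|\sqrt{\ell^\dagger}-\sqrt{G^\dagger}|=O_p(\sqrt\Gamma)$. The quantity $\sqrt G$ is the Euclidean norm of $(b,\epsilon_1Pe_1,\dots,\epsilon_nPe_n)$. On $\mathcal E$ we have $\epsilon=\eta+d$, and always $b^\dagger=b+(P-I)d$. Therefore, on $\mathcal E$,

$$|\sqrt{G^\dagger}-\sqrt G|\le(1+2\|P\|)\|d\|\le2\min(\kappa,V)\sqrt v\le2\sqrt\Gamma .$$

With (A.7), $v\le\Gamma$ and the arbitrariness of $\gamma$, this proves the first claim. Under (10) it follows that $\ell^*/\inf_wG\xrightarrow{p}1$, which gives (8). $\square$

*Proof of Corollary 2.1.* Take for $v$ a constant bound on the variances. We may assume $c_0\le1$. Let $\chi_j=\min(\epsilon_j^2/\sigma_j^2,1)$, with $\chi_j=1$ if $\sigma_j=0$. Put $\zeta_j=\chi_j-E\chi_j$ and $Q=P\Omega^{1/2}$. In the Frobenius inner product,

$$D\ge\sum_j\chi_j\|Qe_j\|^2\ge c_0\|Q\|_F^2+\langle Q,Q\operatorname{diag}(\zeta)\rangle_F\ge c_0\|Q\|_F^2-U\|Q\|_F .$$

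Here $U=\max_s\|\Pi_F(Q_s\operatorname{diag}(\zeta))\|_F$, and $\Pi_F$ projects on the span of $Q_1,\dots,Q_S$. Each linear map $\zeta\mapsto\Pi_F(Q_s\operatorname{diag}(\zeta))$ has rank at most $S$ and norm at most $\kappa\sqrt v$. Since $|\zeta_j|\le1$, Lemma A.1 gives $EU^2\le3\kappa^2Sv$. As $nR_n=\|b\|^2+\|Q\|_F^2$,

$$\inf_wG\ge\frac{c_0}2\,\xi-\frac{U^2}{2c_0}=\Big(\frac{c_0}2-o_p(1)\Big)\xi .$$

Also $\Delta+\Gamma=O(\kappa^2S+\tau)=o(\xi)$, so (10) holds. $\square$

*Proof of Corollary 2.2.* By (A.7), it suffices to work in the auxiliary model for a fixed $\gamma$. We omit the daggers and again write $\epsilon$ for its errors. Let the subscript $*$ denote evaluation at $w^o_{s^*}$. The analogue of (A.3) is

$$n\widehat C_n^*-\|\epsilon\|^2-\ell=-2\epsilon'u^\circ-4\epsilon'HH_*\epsilon-4\epsilon'Hu_*^\circ+2u_*'Hu_* .$$

The first term on the right was bounded in the proof of Theorem 2.1. The second is at most $4U_0^2=O_p(\Delta)$ in absolute value, and the last is at most $2\bar\rho\,\ell_*$.

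For the third, put $y=b_*+2P_*\epsilon^{(1)}$. As in (A.4), $\epsilon'H_su_*^\circ=2E_\delta\langle H_s\epsilon^{(0)},y\rangle$. By (A.5),

$$\sup_w|\epsilon'Hu_*^\circ|\le2U_5\sqrt{\ell_*+G_*},\qquad U_5^2=E_\delta\max_s\langle H_s\epsilon^{(0)},y/\|y\|\rangle^2,$$

where $y/\|y\|=0$ if $y=0$. Inequality (A.1), given $(\delta,\epsilon^{(1)})$, shows that $EU_5^2=O(\bar\rho^2\lambda v)$. Lemma A.2, applied to the single candidate $s^*$, gives $\sqrt{G_*}\le\sqrt{\ell_*}+O_p\{(1+\|P_*\|)\sqrt v\}$. Since $1+\|P_*\|\le\min(\kappa,V)$ and $1\le\lambda\le S$, the third term is $O_p(\bar\rho\,\ell_*+\Delta)$.

The whole right side is thus $o_p(\ell(w))$ uniformly in $w$, and we conclude as in Theorem 2.1. $\square$

*Proof of Corollary 3.1.* By (14), $\inf_wG\ge cn$ for large $n$, and Proposition 2.1 gives $\bar\rho\to0$. In case (i), the first branches of $\Delta$ and $\Gamma$ give

$$\Delta+\Gamma=O\{v\bar p^2(S+n/\underline m^2)\}=o(n).$$

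In case (ii), the second branches and $\underline m\le n$ give

$$\Delta+\Gamma=O\big(nv\bar p^2\lambda/\underline m+\sqrt{n\bar p\lambda v}\big)=o(n).$$

Hence (10) holds. $\square$

*Proof of Proposition 3.1.* The design is regular, $\bar p$ is bounded and $\underline m\ge\sqrt n$. So $\bar\rho\to0$ and $\Delta+\Gamma=O(Sv)$, with $v=Cn^{2/\alpha-1}$. Put $h_0=n^{-(\alpha-1)/(2\alpha)}$, so that $nh_0^4\asymp v$, $Sh_0\to0$ and $Th_0\to\infty$.

We have $P_s=W_s\otimes\Pi_s$, where $W_s$ is the moving average matrix over the sites and $\Pi_s$ projects on the regressors of candidate $s$ within a site. Let $\Pi_0$ project on the constants in $\mathbb R^r$, and let $W(w)=\sum_sw_sW_s$. Then $(I\otimes\Pi_0)P(w)=W(w)\otimes\Pi_0$. Writing $\mathbf g=(g(z_t))_t$, for an observation $j$ at site $t$ we get

$$\|P(w)e_j\|^2\ge r^{-1}\|W(w)e_t\|^2,\qquad\|b(w)\|^2\ge r\|W(w)\mathbf g-\mathbf g\|^2 .$$

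Suppose first that the bandwidths $h\le h_0$ carry weight at least $1/2$. For such $h$ and large $n$, column $t$ of $W_s$ has sum at least $1/2$, and it is supported on the at most $3Th_0$ sites within $h_0$ of $z_t$. All entries of every $W_s$ are nonnegative. Hence $\|W(w)e_t\|^2\ge1/(48Th_0)$, and $G(w)\ge\|\epsilon\|^2/(48nh_0)$.

Suppose next that the bandwidths $h>h_0$ carry weight at least $1/2$. Let $0<g_1\le g'\le g_2$, and take a site with $z_t\le g_1h_0/(8g_2)$. Every candidate has $(W_s\mathbf g)_t\ge g(0)$. If $h>h_0$, the window is an initial segment of sites containing those in $[0,h_0]$, so $(W_s\mathbf g)_t\ge g(0)+g_1h_0/2$. Since $g(z_t)\le g(0)+g_1h_0/8$, the bias at this site is at least $g_1h_0/8$. Summing over these sites gives $G(w)\ge cnh_0^3$.

Finally, $n^{2/\alpha}/\|\epsilon\|^2=O_p(1)$. For $\alpha<2$ this follows from $\|\epsilon\|^2\ge\max_i\epsilon_i^2$ and the tail assumption, and for $\alpha=2$ from the law of large numbers. Therefore $v/\inf_wG=O_p(h_0)$, and (10) holds. $\square$

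*Proof of Proposition 4.1.* (a) Split the sample into $S$ blocks of size $r$, with normalized indicators $f_1,\dots,f_S$, and put $\Pi=\sum_kf_kf_k'$. Candidate $s$ regresses on all block dummies except the $s$th, with constant kernel weights. Then $P(w)=\sum_k(1-w_k)f_kf_k'$ and $\max_s|(P_s'f)_j|=|(\Pi f)_j|$. Hence $\kappa=2$, $\bar\rho=1/r$ and $\tau=S/r$.

Let $a=n^{1/\alpha}$ and $\theta=a/\sqrt r$, so that $\theta^2=Sn^{2/\alpha-1}$. Take $\mu=\theta\sum_kf_k+\mu^\perp$, where the entries of $\mu^\perp$ are $\pm\theta\sqrt{K_0/n}$ and alternate in sign within each block. Every fit is orthogonal to $\mu^\perp$, so $\ell^*$ and $\inf_w\|b\|^2$ are at least $K_0\theta^2$. For $\alpha=1$ and $S=2$, we have $\mu_i=2\pm\sqrt{2K_0}$, and the further assertions follow with $h=1$.

Fix a small $\gamma>0$. Let $\mathcal F$ be the event that some $\epsilon_{i_0}$ lies in $[a,(1+\gamma)a]$ and that $\check\epsilon=\epsilon-\epsilon_{i_0}e_{i_0}$ satisfies $\|\check\epsilon\|\le\gamma a$ and $\|\Pi\check\epsilon\|\le\gamma\theta$. For $\gamma'\in(0,1)$, the probability that one error lies in that interval and all others lie in $[-\gamma'a,\gamma'a]$ tends to

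$$\tfrac12\{1-(1+\gamma)^{-\alpha}\}\exp\{-(\gamma')^{-\alpha}\}>0 .$$

Given this event and $i_0$, the other errors are independent and symmetric, with variances at most $C(\gamma')^{2-\alpha}a^2/n$. So the conditional means of $\|\check\epsilon\|^2/a^2$ and $\|\Pi\check\epsilon\|^2/\theta^2$ are at most $C(\gamma')^{2-\alpha}$. Taking $\gamma'$ small, Markov's inequality gives $\liminf\Pr(\mathcal F)>0$.

Work on $\mathcal F$, and let $J$ be the block of $i_0$. Put $x_k=f_k'\epsilon/\theta$, and let $t_k$ be the sum of $\epsilon_i^2/a^2$ over block $k$. Both $(x_k)$ and $(t_k)$ lie within Euclidean distance $O(\gamma)$ of the $J$th coordinate vector. Direct calculation gives

$$\frac{\ell}{\theta^2}=K_0+\sum_k\{x_k-w_k(1+x_k)\}^2,\qquad\frac{\ell-2\epsilon'u^\circ}{\theta^2}=\text{const}+\sum_k\{w_k^2(1+x_k)^2-2w_kt_k\},$$

where const is free of $w$. Since $\|H\epsilon\|\le\|\epsilon\|/r=O(\theta/\sqrt r)$ and $\|u\|=O(\theta)$, the last two terms of (A.3) are $O(\theta^2/\sqrt r)$. Put $\Phi(w)=4w_J^2+\sum_{k\ne J}w_k^2$. Uniformly in $w$, up to errors $O(\gamma+r^{-1/2})$,

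$$\ell/\theta^2=K_0+1+\Phi(w)-4w_J,\qquad n\widehat C_n/\theta^2=\text{const}+\Phi(w)-2w_J .$$

Let $\omega=1/(S-1)\le1$. Given $w_J=t$, the minimum of $\Phi$ is $4t^2+\omega(1-t)^2$. The two resulting quadratics in $t$ both have leading coefficient $4+\omega$. That of the criterion is minimized at $(1+\omega)/(4+\omega)$, and that of the loss at $(2+\omega)/(4+\omega)$.

So $\widetilde w_J$ lies within $O\{(\gamma+r^{-1/2})^{1/2}\}$ of the first point, where the loss quadratic exceeds its minimum by $1/(4+\omega)\ge1/5$. For small $\gamma$ and large $r$ it follows that $\ell(\widetilde w)-\ell^*\ge\theta^2/6$. Taking $t=1/2$ shows that $\ell^*\le(K_0+1)\theta^2$, which proves (a).

(b) Let $r$ be even and $n=r^r$, and let $Z_i$ run through $\{1,\dots,r\}^r$. The only regressor is the intercept. Candidate $0$ is the sample mean. Candidate $s\in\{1,\dots,r\}$ averages the $r$ observations that agree with $Z_i$ outside coordinate $s$. Then $\bar\rho=1/r$, $\tau=n/r^2$ and $\kappa^2S=O(r^2)=o(\tau)$.

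Take $\mu_i=r^{-1}(-1)^{\sum_kZ_{ik}}$. Every $P_s$ annihilates $\mu$, so $G=\tau+\|P\|_F^2$. With $t=1-w_0$, we have $H=\rho I$ for $\rho=t/r+(1-t)/n$, and therefore $G\ge(1+t^2)\tau$. Lemma A.2 gives $\ell=(1+o_p(1))G$ and $\epsilon'u^\circ=o_p(G)$, uniformly in $w$. By (A.3),

$$n\widehat C_n-n=(1+2\rho)(\ell-2\epsilon'u^\circ)-4n\rho^2=(1+o_p(1))G-4t^2\tau .$$

Equal weights on candidates $1,\dots,r$ give $\|P\|_F^2=n\{r^{-2}+(r-1)r^{-3}\}\le2\tau$. The minimum of the last display is thus at most $-(1-o_p(1))\tau$. This forces $t^2\ge2/3-o_p(1)$ at $\widetilde w$, and hence $\ell(\widetilde w)\ge(5/3-o_p(1))\tau$. Candidate $0$ has $G=\tau+1$, so $\ell^*/\tau\xrightarrow{p}1$. $\square$

## References

Andrews, D. W. K. (1991), 'Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors', *Journal of Econometrics* **47**, 359–377.

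Bellec, P. C. (2018), 'Optimal bounds for aggregation of affine estimators', *The Annals of Statistics* **46**, 30–59.

de la Peña, V. H. & Giné, E. (1999), *Decoupling: From Dependence to Independence*, Springer.

Dümbgen, L., van de Geer, S. A., Veraar, M. C. & Wellner, J. A. (2010), 'Nemirovski's inequalities revisited', *American Mathematical Monthly* **117**, 138–160.

Hansen, B. E. (2007), 'Least squares model averaging', *Econometrica* **75**, 1175–1189.

Hansen, B. E. & Racine, J. S. (2012), 'Jackknife model averaging', *Journal of Econometrics* **167**, 38–46.

Jessen, B., Marcinkiewicz, J. & Zygmund, A. (1935), 'Note on the differentiability of multiple integrals', *Fundamenta Mathematicae* **25**, 217–234.

Klass, M. J. (1980), 'Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions', *The Annals of Probability* **8**, 350–367.

Leung, D. H.-Y. (2005), 'Cross-validation in nonparametric regression with outliers', *The Annals of Statistics* **33**, 2291–2310.

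Li, C., Li, Q., Racine, J. S. & Zhang, D. (2018), 'Optimal model averaging of varying coefficient models', *Statistica Sinica* **28**, 2795–2809. Statements are quoted from the version of July 26, 2017.

Li, K.-C. (1987), 'Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set', *The Annals of Statistics* **15**, 958–975.

Liu, Q. & Okui, R. (2013), 'Heteroscedasticity-robust $C_p$ model averaging', *The Econometrics Journal* **16**, 463–472.

Peng, J. (2025), 'Mallows-type model averaging: Non-asymptotic analysis and all-subset combination', arXiv:2505.02637.

Peng, J. (2026), 'Optimal rates for aggregation of affine estimators', arXiv:2609.07166.

Tajdini, A., Lee, J. C. H., Scarlett, J. & Jamieson, K. (2026), 'Optimal linear regression without a variance', arXiv:2611.27983.

Tsybakov, A. B. (2003), Optimal rates of aggregation, *in* 'Learning Theory and Kernel Machines', Springer, pp. 303–313.

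Wan, A. T. K., Zhang, X. & Zou, G. (2010), 'Least squares model averaging by Mallows criterion', *Journal of Econometrics* **156**, 277–283.

Zhang, X. (2021), 'A new study on asymptotic optimality of least squares model averaging', *Econometric Theory* **37**, 388–407.

Zhao, S., Zhang, X. & Gao, Y. (2016), 'Model averaging with averaging covariance matrix', *Economics Letters* **145**, 214–217.

Zhu, R., Wan, A. T. K., Zhang, X. & Zou, G. (2019), 'A Mallows-type model averaging estimator for the varying-coefficient partially linear model', *Journal of the American Statistical Association* **114**, 882–892.

Zhuang, Y., Lv, J. & Li, T. (2026), 'Spatially varying coefficient Mallows model averaging', arXiv:2603.13930.
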